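\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title[Discretisation error for isotropic Gaussian fields]{Discretisation error of functionals of isotropic Gaussian fields for almost every mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi$ be a continuous homogeneous isotropic Gaussian field on $\R^n$, $n\ge2$, whose covariance tends to zero at an arbitrary rate, and let $G(\xi)$ be centred and square integrable. We prove that, for almost every mesh, the difference between a weighted lattice sum of $G(\xi)$ and the corresponding integral, divided by the square root of the volume, has a limit distribution. This holds for smooth weights, for balls with a randomly shifted grid, and for rectangles (if $n\ge3$, under a bound on the spectrum at the origin). The limit fails to be normal exactly when $n=2$, the second Hermite coefficient of $G$ is non-zero, and the isotropic spectral measure has an atom above the Nyquist frequency. For weights with non-zero integral the error is asymptotically independent of the integral functional. If, moreover, the variance of that functional is at least of volume order, then the sum satisfies the central limit theorem if and only if the integral does. The main tool is a limit theorem, at almost every frequency, for Fourier transforms of any square integrable field subordinated to $\xi$.
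\end{abstract}
\maketitle

\section{Introduction}
The spectral theory of isotropic random fields, see Yadrenko~\cite{yad}, describes a homogeneous isotropic Gaussian field $\xi$ by one measure $\Phi$ on the half-line. This measure is arbitrary. The class therefore contains weakly dependent fields, fields with long memory, and fields with singular spectrum such as Berry's random wave. Many statistics of these fields are defined as integrals but computed as sums,
\[
K_T=\int_{\R^n}g(x/T)G(\xi(x))\,dx,\qquad S_T=h^n\sum_{x\in h\Z^n}g(x/T)G(\xi(x)).
\]
Here $g$ is a weight with compact support, $h$ is the mesh and $T\to\infty$. One would like to know how the two are related, and whether a limit theorem for one gives a limit theorem for the other.

Each functional has been studied extensively. Breuer and Major~\cite{bm} obtained normal limits under short-range dependence. Dobrushin and Major~\cite{dm} and Taqqu~\cite{taq} obtained non-central limits for regularly varying covariances. Maini and Nourdin~\cite{mn} proved a central limit theorem for $K_T$ under spectral conditions that allow oscillating covariances. Grotto~\cite{gro} treated cases that remained open for Berry's wave.

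A direct comparison was made by Leonenko and Taufer~\cite{lt} for processes. Alodat and Olenko extended it to fields on rectangles~\cite{ao1} and on more general windows~\cite{ao2}. These papers assume a regularly varying, non-integrable covariance and show that $S_T-K_T$ is negligible relative to $K_T$. The rate of convergence was posed as a problem in~\cite{ao1}. In sampling theory, the variance of the error of systematic sampling is a classical subject, see Mat\'ern~\cite{mat} and Stein~\cite{st}. Its expression through the spectral density on the dual lattice is well known for regular spectra.

By the Poisson formula, $S_T-K_T$ is a sum of Fourier transforms of $G(\xi)$ at non-zero frequencies. Rosenblatt~\cite{ros} and Ivanov et al.~\cite{ilrs} studied such transforms for processes with prescribed spectral singularities. Peligrad and Wu~\cite{pw} proved a central limit theorem at almost every frequency for regular stationary sequences, and Peligrad and Zhang~\cite{pz} extended it to fields. Bj\"orklund~\cite{bj} proved it for random measures with completely positive entropy and constructed a counterexample of zero entropy on the line. The hypotheses of~\cite{pw,pz,bj} force the spectrum to be absolutely continuous.

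In this paper the only assumption on the dependence is that the covariance of $\xi$ tends to zero. There are three main results.
\begin{itemize}
\item Theorem~\ref{th1} gives the limit law, at almost every frequency, of the Fourier transform of any square integrable field subordinated to $\xi$. The law is normal if $n\ge3$ or if $\Phi$ has no atoms. In the plane, atoms of $\Phi$ produce an explicit term in the second Wiener chaos.
\item Theorem~\ref{th2} shows that $T^{-n/2}(S_T-K_T)$ converges in law for almost every $h$. Here $\xi$ has continuous paths, $G(\xi)$ is centred and square integrable, and the weight and grid satisfy Assumption~\ref{a3}. The limit is normal unless $n=2$, the second Hermite coefficient of $G$ is non-zero, and $\Phi$ has an atom above $1/(2h)$.
\item If also $\int g\ne0$, the error is asymptotically independent of $K_T$ (Theorem~\ref{th3}). Hence the central limit theorems for $S_T$ and $K_T$ are equivalent whenever $\Var K_T\ge cT^n$ (Theorem~\ref{th4}). This includes cases where the error is as large as $K_T$.
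\end{itemize}
The exceptional set of meshes cannot be removed, see Remark~\ref{r3}.

The special role of the plane has a simple cause. By isotropy, a ball of radius $1/T$ away from the origin has spectral mass $O(T^{1-n})$. One pair of such balls contributes $O(T^{2n}T^{2-2n})=O(T^2)$ to the variance. This is always negligible compared with $T^n$ if $n\ge3$, but not if $n=2$.

Section 2 collects definitions and facts on isotropic fields and multiple integrals. Section 3 deals with Fourier transforms and Section 4 with the discretisation error. Section 5 treats the joint behaviour of sums and integrals and gives applications. Open problems are listed in Section 6.

\section{Isotropic random fields and their functionals}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L_2$-norms, and $\cB(a,r)$ for the closed ball with centre $a$ and radius $r$. Put $e(t)=\exp(2\pi it)$ and $\hat g(\zeta)=\int g(x)e(\langle x,\zeta\rangle)dx$. Positive constants $C,c$ may change from line to line and never depend on $T$. The point mass at zero is regarded as a normal law.

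\begin{assumption}\label{a1}
The field $\xi(x)$, $x\in\R^n$, $n\ge2$, is a real mean-square continuous homogeneous isotropic Gaussian field with zero mean. Its covariance $B$ satisfies $B(0)=1$ and $B(x)\to0$ as $|x|\to\infty$.
\end{assumption}

We have $B(x)=\int e(\langle x,y\rangle)F(dy)$ for a rotation invariant probability measure $F$. For a rotation invariant finite measure $\eta$, let $\Phi_\eta$ be its image under $y\mapsto|y|$. The measure $\Phi=\Phi_F$ is the isotropic spectral measure of $\xi$. The uniform distribution $F_u$ on the sphere $|y|=u>0$ satisfies
\begin{equation}\label{bessel}
\Big|\int e(\langle x,y\rangle)F_u(dy)\Big|\le C(1+u|x|)^{-(n-1)/2},
\end{equation}
see~\cite{yad}. So $B(x)\to0$ means precisely that $F(\{0\})=0$. The measures $F_u*F_v$ are absolutely continuous, and hence so is $F^{*m}$ for $m\ge2$. Estimating areas of spherical caps gives
\begin{equation}\label{cap}
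\eta(\cB(a,r))\le C(1+|a|/r)^{1-n}\,\Phi_\eta([\,|a|-r,|a|+r]).
\end{equation}

\begin{definition}
A point $\lambda$ is a Lebesgue point of a finite measure $\eta$ on $\R^n$, with density $d$, if the total variation of $\eta(dy)-d\cdot dy$ on $\cB(\lambda,r)$ is $o(r^n)$ as $r\to0$.
\end{definition}

Almost every point is a Lebesgue point, and $d$ is almost everywhere the density of the absolutely continuous part of $\eta$. At a Lebesgue point, summation over dyadic annuli gives
\begin{equation}\label{leb}
T^n\int q(T(y-\lambda))\,\eta(dy)\to d\int q(\zeta)\,d\zeta\qquad\text{if }|q(\zeta)|\le C(1+|\zeta|)^{-n-1}.
\end{equation}
If $\eta$ is rotation invariant and $\lambda\ne0$ is a Lebesgue point, then
\begin{equation}\label{lip}
\Phi_\eta([\,|\lambda|-r,|\lambda|+r])\le Cr,\qquad r>0.
\end{equation}
Indeed, for small $r$ the corresponding shell is covered by $O(r^{1-n})$ rotated copies of $\cB(\lambda,2r)$.

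Let $I_m$ be the multiple Wiener--It\^o integral with respect to the random spectral measure of $\xi$, see~\cite{maj}, extended by linearity to complex kernels in $L_2(F^m)$. For symmetric $\psi$ we have $\E|I_m(\psi)|^2=m!\|\psi\|^2$ and $\overline{I_m(\psi)}=I_m(\psi^*)$, where $\psi^*(\cdot)=\overline{\psi(-\,\cdot)}$. In a kernel with arguments $y_1,\dots,y_m$, the letter $s$ always stands for $y_1+\dots+y_m$.

\begin{definition}
A field $X$ is subordinated to $\xi$ if
\[
X(x)=\sum_{m\ge1}I_m\big(e(\langle x,s\rangle)\psi_m\big),\qquad \sum_{m\ge1}m!\|\psi_m\|^2<\infty,
\]
with symmetric kernels $\psi_m=\psi_m^*$.
\end{definition}

These are the fields formed by the shifts of a centred square integrable functional of $\xi$, local or not. The spectral measure $\nu$ of $X$ is the sum of the images of $m!|\psi_m|^2dF^m$ under $s$. We denote its density at a Lebesgue point $\lambda$ by $f(\lambda)$. For $q\in L_2(\nu)$ put $X[q]=\sum_mI_m(q(s)\psi_m)$. Then
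\[
\E X[q]\overline{X[q']}=\int q\,\overline{q'}\,d\nu,\qquad \int g(x)X(x)\,dx=X[\hat g],\quad g\in L_1(\R^n).
\]
If $G=\sum_{m\ge1}C_mH_m/m!$ is a Hermite expansion and $X=G(\xi)$, then
\[
\psi_m=\frac{C_m}{m!},\qquad \nu=\sum_{m\ge1}\frac{C_m^2}{m!}F^{*m}.
\]

The contraction of symmetric kernels $\psi,\psi'$ in $r$ variables is
\[
\psi\otimes_r\psi'(a,b)=\int\psi(a,z)\psi'(b,-z)F^r(dz).
\]
If $\psi$ has order $m$ and $1\le r<m$, let $\|\psi\|_{(r)}$ be the norm of the integral operator $L_2(F^r)\to L_2(F^{m-r})$ with kernel $\psi$. Then
\begin{equation}\label{op}
\|\psi\otimes_r\psi'\|\le\|\psi\|_{(r)}\|\psi'\|.
\end{equation}
We call a family $\psi_T$ of symmetric kernels of order $m$ \emph{diffuse} if $\|\psi_T\|$ is bounded and $\|\psi_T\|_{(r)}\to0$ for $1\le r<m$. For $m=1$ only boundedness is required.

The next lemma is a form of known criteria for asymptotic normality~\cite{nup} and asymptotic independence~\cite{nr}. The proof follows the method of Nualart and Ortiz-Latorre~\cite{no}.

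\begin{lemma}\label{l1}
Let $Y_T=\sum_{p=1}^MI_p(\alpha_{p,T})$ and $J_T=\sum_{q=1}^MI_q(\beta_{q,T})$ be real. Suppose that the $\alpha_{p,T}$ are diffuse, the $\beta_{q,T}$ are symmetric and bounded in norm, and $\|\alpha_{p,T}\otimes_p\beta_{q,T}\|\to0$ whenever $p\le q$. Then
\[
\E\exp(iY_T+iJ_T)-\exp(-\E Y_T^2/2)\,\E\exp(iJ_T)\to0.
\]
\end{lemma}
\begin{proof}
Use the Malliavin operators of~\cite[Chapter 2]{np} and put $\Gamma(V,Y)=\langle DV,-DL^{-1}Y\rangle$. By the product formula, $\Gamma(I_q(\beta),I_p(\alpha))$ is a fixed linear combination of the integrals $I_{p+q-2r}(\alpha\otimes_r\beta)$, $1\le r\le\min(p,q)$. So the hypotheses and (\ref{op}) give $\Gamma(J_T,Y_T)\to0$ and $\Gamma(Y_T,Y_T)-\E Y_T^2\to0$ in mean square. Let $\chi_T(t)=\E\exp(itY_T+iJ_T)$. Integration by parts gives, uniformly in $t\in[0,1]$,
\begin{align*}
\chi_T'(t)&=-\E\big[\big(t\Gamma(Y_T,Y_T)+\Gamma(J_T,Y_T)\big)\exp(itY_T+iJ_T)\big]\\
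&=-t\,\E Y_T^2\,\chi_T(t)+o(1).
\end{align*}
Solving this equation on $[0,1]$ proves the lemma.
\end{proof}

\section{Asymptotic distribution of Fourier transforms}
Let $X$ be subordinated to $\xi$. Let $\mathcal T$ be the class of continuous functions $\varphi$ with $|\varphi(\zeta)|\le C(1+|\zeta|)^{-(n+1)/2}$. For $\varphi\in\mathcal T$ put
\[
Z_T(\lambda,\varphi)=T^{n/2}X[\varphi(T(\cdot-\lambda))].
\]
The class $\mathcal T$ contains $\hat g$ if $g$ is smooth with compact support or is the indicator of a ball, and then
\[
Z_T(\lambda,\hat g)=T^{-n/2}\int g(x/T)e(-\langle x,\lambda\rangle)X(x)\,dx.
\]

We first specify the admissible frequencies. If $n=2$, let $\cA$ be the union of the circles $|y|=u$ over all atoms $u$ of $\Phi$. Enumerate these circles and let $\cA_M$ be the union of the first $M$. If $n\ge3$, put $\cA=\cA_M=\emptyset$. For positive integers $M$ define
\begin{gather*}
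\psi_{m,M}=\psi_m\one\{|\psi_m|\le M\},\quad m\ne2,\\
\psi_{2,M}=\psi_2\one\{|\psi_2|\le M\}(1-\one_{\cA\times\cA}),\qquad \psi_M^\circ=\psi_2\one_{\cA_M\times\cA_M}.
\end{gather*}
Each of these kernels defines a subordinated field. Denote the spectral measures by $\nu_{m,M}$ and $\nu_M^\circ$. Let $X_M$ be the sum of the fields with kernels $\psi_M^\circ$ and $\psi_{m,M}$, $m\le M$. The spectral measure of $X-X_M$ is
\[
\tilde\nu_M=\nu-\nu_M^\circ-\sum_{m\le M}\nu_{m,M}.
\]

\begin{definition}\label{reg}
A frequency $\lambda\ne0$ is regular if
\begin{enumerate}
\item[(i)] it is a Lebesgue point of $\nu$ and of all $F^{*m}$, $\nu_{m,M}$ and $\nu_M^\circ$;
\item[(ii)] the density of $\tilde\nu_M$ at $\lambda$ tends to zero as $M\to\infty$;
\item[(iii)] whenever $\lambda=\mu+\mu'$ with $\mu,\mu'\in\cA$, the vectors $\mu,\mu'$ are not collinear, and the mean of $|\psi_2-\psi_2(\mu,\mu')|^2$ over the product of the arcs of length $r$ centred at $\mu$ and $\mu'$ tends to zero with $r$.
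\end{enumerate}
\end{definition}

Almost every frequency is regular. For (i) this is clear. For (ii), the measures $\tilde\nu_M$ decrease and their total masses tend to zero. For (iii), the offending pairs form a null set in each product of two circles, and the smooth map $s$ takes it to a null set of the plane. The set of regular frequencies is symmetric. For $X=G(\xi)$ it is rotation invariant.

Next we describe the limit. For each pair $\pm\lambda\ne0$ take an independent complex white noise on $\R^n$. Thus $\cN(\lambda,\varphi)$ is circular complex normal and linear in $\varphi\in L_2(\R^n)$, with
\[
\E|\cN(\lambda,\varphi)|^2=\|\varphi\|^2,\qquad \cN(-\lambda,\varphi^*)=\overline{\cN(\lambda,\varphi)}.
\]
For $\mu\in\cA$ let $p_\mu=\Phi(\{|\mu|\})/(2\pi|\mu|)$, and let $\tau_\mu$ be the anticlockwise unit tangent at $\mu$ to the circle through $\mu$. Let $W_\mu$, $\mu\in\cA$, be standard complex white noises on $\R$. They are independent of $\cN$ and of each other, except that $W_{-\mu}=\overline{W_\mu}$. For regular $\lambda$ put
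\begin{align}
f^\circ(\lambda)&=2\sum_{\mu+\mu'=\lambda}\frac{|\psi_2(\mu,\mu')|^2p_\mu p_{\mu'}}{|\det(\tau_\mu,\tau_{\mu'})|},\label{fo}\\
Q(\lambda,\varphi)&=\sum_{\mu+\mu'=\lambda}\psi_2(\mu,\mu')\sqrt{p_\mu p_{\mu'}}\iint\varphi(t\tau_\mu+t'\tau_{\mu'})W_\mu(dt)W_{\mu'}(dt').\label{Q}
\end{align}
The sums run over ordered pairs in $\cA\times\cA$, and are empty if $n\ge3$. Let $f_M^\circ$ and $Q_M$ be the finite sums over $\cA_M\times\cA_M$. By (iii) and a change of variables, $f_M^\circ(\lambda)$ is the density of $\nu_M^\circ$ at $\lambda$. Hence $f^\circ(\lambda)\le f(\lambda)$. Different unordered pairs give orthogonal terms in (\ref{Q}). So the series converges in mean square, and $\E|Q(\lambda,\varphi)|^2=f^\circ(\lambda)\|\varphi\|^2$. Define
\[
Z(\lambda,\varphi)=\sqrt{f(\lambda)-f^\circ(\lambda)}\;\cN(\lambda,\varphi)+Q(\lambda,\varphi),\qquad\varphi\in L_2(\R^n).
\]
These variables are orthogonal for different $\lambda$, and $\E|Z(\lambda,\varphi)|^2=f(\lambda)\|\varphi\|^2$.

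\begin{theorem}\label{th1}
Let Assumption~{\rm\ref{a1}} hold and let $X$ be subordinated to $\xi$. For all regular $\lambda_1,\dots,\lambda_d$ and all $\varphi_1,\dots,\varphi_d\in\mathcal T$, the vector $(Z_T(\lambda_j,\varphi_j))_{j\le d}$ converges weakly to $(Z(\lambda_j,\varphi_j))_{j\le d}$ as $T\to\infty$. For $\varphi\ne0$, the variable $Z(\lambda,\varphi)$ is normal if and only if $f^\circ(\lambda)=0$.
\end{theorem}
\begin{proof}
In Steps 1--3 we fix $M$ and assume that the test functions are supported in $\cB(0,L)$.

\emph{Step 1.} We show that for regular $\lambda$ the kernels
\begin{equation}\label{alpha}
\alpha_T=T^{n/2}\varphi(T(s-\lambda))\psi_{m,M}
\end{equation}
are diffuse. Their norms are bounded by (\ref{leb}). Let $1\le r<m$. Split $L_2(F^r)$ into orthogonal blocks according to the cube of the grid $T^{-1}\Z^n$ that contains the sum of the $r$ variables. Do the same for $L_2(F^{m-r})$. The kernel $\alpha_T$ connects each block to a bounded number of blocks on the other side. Its operator norm is therefore at most $C$ times the largest Hilbert--Schmidt norm of a block. With $\varepsilon=(L+2\sqrt n)/T$ we obtain
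\begin{equation}\label{block}
\|\alpha_T\|_{(r)}^2\le C\sup_{a+b=\lambda}T^nF^{*r}(\cB(a,\varepsilon))\,F^{*(m-r)}(\cB(b,\varepsilon)).
\end{equation}

Fix $\delta<|\lambda|/2$ and suppose first that $|a|\le\delta$. For large $T$, (\ref{cap}) and (\ref{lip}) give
\begin{align*}
F^{*r}(\cB(a,\varepsilon))&\le C(1+T|a|)^{1-n}F^{*r}(\cB(0,2\delta)),\\
F^{*(m-r)}(\cB(b,\varepsilon))&\le CT^{1-n}(|a|+\varepsilon)\le CT^{-n}(1+T|a|).
\end{align*}
Since $n\ge2$, the expression under the supremum in (\ref{block}) is at most $CF^{*r}(\cB(0,2\delta))$, with $C$ independent of $\delta$. This tends to zero with $\delta$. The case $|b|\le\delta$ is symmetric.

Suppose now that $|a|,|b|>\delta$. By (\ref{cap}) the expression is at most
\[
C_\delta T^{2-n}\omega_r(\varepsilon)\,\omega_{m-r}(\varepsilon),
\]
where $\omega_r(\varepsilon)$ is the largest $\Phi_{F^{*r}}$-mass of an interval of length $2\varepsilon$. This tends to zero if $n\ge3$. It also does if $m\ge3$, because $\Phi_{F^{*r}}$ has no atoms for $r\ge2$. If $n=m=2$, the kernel vanishes on $\cA\times\cA$. It is then a sum of two kernels, for each of which one factor $F$ in (\ref{block}) can be replaced by its restriction to the complement of $\cA$. The radial part of this restriction has no atoms, so the bound again tends to zero. Letting $T\to\infty$ and then $\delta\to0$ proves the claim.

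\emph{Step 2.} Let $n=2$. For $\mu\in\cA$ let $\gamma_\mu$ be the anticlockwise parametrisation by arc length of the circle through $\mu$, with $\gamma_\mu(0)=\mu$. For continuous $a$ with compact support in $\R$ and large $T$, define a kernel of order one, vanishing off this circle, by
\begin{equation}\label{arc}
a_{\mu,T}(\gamma_\mu(t))=\sqrt{T/p_\mu}\;a(Tt),\qquad|t|<\pi|\mu|.
\end{equation}
For large $T$, any finite collection of the variables $I_1(a_{\mu,T})$ has the same law as the corresponding collection of the variables $\int a\,dW_\mu$.

Consider the kernel $T\varphi(T(s-\lambda))\psi_M^\circ$. By (iii) and the inverse function theorem, it is supported within distance $O(1/T)$ of the finitely many pairs $(\mu,\mu')\in\cA_M\times\cA_M$ with sum $\lambda$. Near one such pair use the coordinates $(\gamma_\mu(t/T),\gamma_{\mu'}(t'/T))$ and multiply by $\sqrt{p_\mu p_{\mu'}}/T$. This is an isometry into $L_2(\R^2)$ which takes $a_{\mu,T}\otimes a'_{\mu',T}$ to $a\otimes a'$. By (iii), the image of our kernel converges in $L_2(\R^2)$ to
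\[
\psi_2(\mu,\mu')\sqrt{p_\mu p_{\mu'}}\;\varphi(t\tau_\mu+t'\tau_{\mu'}).
\]
Approximate this function by finite sums of products $a\otimes a'$. Since $\mu'\ne-\mu$, for large $T$ we have
\[
I_2(a_{\mu,T}\otimes a'_{\mu',T})=I_1(a_{\mu,T})\,I_1(a'_{\mu',T}).
\]
Thus, for large $T$, the contribution of $\psi_M^\circ$ to $Z_T(\lambda,\varphi)$ is as close as we wish in mean square to a fixed quadratic polynomial in finitely many $I_1(a_{\mu,T})$. The same polynomial in the variables $\int a\,dW_\mu$ approximates $Q_M(\lambda,\varphi)$.

\emph{Step 3.} Take finitely many multiple integrals with kernels (\ref{alpha}) or (\ref{arc}), together with their conjugates, which are of the same form. Integrals of different orders are orthogonal. For large $T$, so are integrals attached to different frequencies. This includes a regular $\lambda$ and a point $\mu\in\cA$, since $\lambda\notin\cA$ by (\ref{lip}). The remaining covariances converge, by (\ref{leb}) and Step 2.

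Apply Lemma~\ref{l1} with $J_T=0$ to real linear combinations of the real and imaginary parts. It shows that these integrals are jointly asymptotically normal. In the limit, those with kernels (\ref{alpha}) are independent of those with kernels (\ref{arc}). By Step 2, the transforms of $X_M$ converge jointly to the variables
\begin{equation}\label{ZM}
\Big(\sum_{m\le M}f_{m,M}(\lambda)\Big)^{1/2}\cN(\lambda,\varphi)+Q_M(\lambda,\varphi),
\end{equation}
where $f_{m,M}(\lambda)$ is the density of $\nu_{m,M}$ at $\lambda$.

\emph{Step 4.} By (\ref{leb}) and (ii), the transform of $X-X_M$ tends to zero in mean square as $T\to\infty$ and then $M\to\infty$. By (ii), the variable (\ref{ZM}) tends to $Z(\lambda,\varphi)$ in mean square. Finally, for $\varphi,\varphi'\in\mathcal T$, (\ref{leb}) gives
\[
\E|Z_T(\lambda,\varphi)-Z_T(\lambda,\varphi')|^2\to f(\lambda)\|\varphi-\varphi'\|^2.
\]
So both the truncation and the restriction on supports are removed by~\cite[Theorem 3.2]{bil}.

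If $f^\circ(\lambda)=0$, the limit is normal. Otherwise the real or the imaginary part of $Q(\lambda,\varphi)$ is a non-zero element of the second chaos, and has positive fourth cumulant. Adding an independent normal variable does not change this cumulant.
\end{proof}

\begin{remark}
The central limit theorem holds at almost every frequency for every subordinated field if and only if $n\ge3$ or $\Phi$ has no atoms. Indeed, if $n=2$ and $u$ is an atom, it fails for $H_2(\xi)$ at almost every $\lambda$ with $|\lambda|<2u$. Formally, for $\varphi=\hat g$ each term in {\rm(\ref{Q})} is the integral of $g(x)$ against a product of two one-dimensional white noises, in the variables $\langle x,\tau_\mu\rangle$ and $\langle x,\tau_{\mu'}\rangle$.
\end{remark}

\section{Asymptotic distribution of the discretisation error}
From now on $X=G(\xi)$, so $\nu$ is rotation invariant. We allow a shift $U$ of the grid and put
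\begin{gather*}
K_T=\int g(x/T)X(x)\,dx,\qquad S_T=h^n\sum_{x\in h(\Z^n+U)}g(x/T)X(x),\\
\cE_T=T^{-n/2}(S_T-K_T).
\end{gather*}

\begin{assumption}\label{a2}
The field $\xi$ has continuous paths. The function $G$ is real and Borel, $\E G(\xi(0))=0$ and $\E G^2(\xi(0))<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
The weight $g$ is a real bounded Borel function with compact support and $\|g\|>0$, and one of the following holds:
\begin{enumerate}
\item[(a)] $g\in C^\infty(\R^n)$ and $U=0$;
\item[(b)] $g=g_0\one_\Delta$, where $g_0\in C^\infty(\R^n)$ and $\Delta=\prod_l[a_l,b_l]$; moreover $U=0$ and $\nu(\cB(0,r))=o(r^{n-2})$ as $r\to0$;
\item[(c)] $\hat g\in\mathcal T$, and $U$ is uniform on $[0,1]^n$ and independent of $\xi$.
\end{enumerate}
\end{assumption}

\begin{remark}
For $n=2$ the condition on $\nu$ in {\rm(b)} always holds, since $\nu(\{0\})=0$. For $n\ge3$ it holds if the covariance of $X$ is $o(|x|^{2-n})$. Case {\rm(c)} is systematic sampling with a random start. It covers balls and all smooth convex bodies of positive curvature. Cases {\rm(a)} and {\rm(c)} do not restrict the memory in any dimension.
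\end{remark}

Put
\[
w(\zeta)=\prod_{l=1}^n(1+|\zeta_l|)^{-2}+(1+|\zeta|)^{-n-1}.
\]
In cases (a) and (b), the fundamental theorem of calculus in each variable represents $g$ as an integral of indicators of rectangles, contained in a fixed cube, with respect to a finite signed measure. Hence $|\hat g|^2\le Cw$ in all three cases. Split the sphere $|\zeta|=\rho$ according to the largest coordinate and project along that coordinate. This gives
\begin{equation}\label{mean}
\int w\,dF_\rho\le C(1+\rho)^{-n-1}.
\end{equation}
We also need a bound for spheres with other centres.

\begin{lemma}\label{l2}
Let $\Sigma$ be a sphere of radius $\rho\ge1$ at distance $d$ from the origin. For $L\ge0$, the surface integral of $w$ over $\Sigma\cap\{|\zeta|\ge L\}$ is at most $C(1+L)^{-1/6}(1+d)^{-5/4}$, where $C$ depends only on $n$.
\end{lemma}
\begin{proof}
It suffices to prove the bounds $C(1+L)^{-1}$ and $C(1+d)^{-3/2}$. Let $z$ be the centre of $\Sigma$. Each term of $w$ changes by a bounded factor over distance one. So its surface integral is at most $C$ times its volume integral over the part of the shell $\rho\le|\zeta-z|\le\rho+1$ where $|\zeta|\ge L-1$. This gives the first bound, and the second for $d\le6$.

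Let $d>6$. The area of $\Sigma\cap\cB(0,r)$ is at most $Cr^{n-1}$, so the second term of $w$ contributes $O(d^{-2})$. For the first term put $P_l(t)=t^2-2z_lt$ and $b=\rho+|z|$. On the shell,
\[
\sum_lP_l(\zeta_l)\in\rho^2-|z|^2+[0,3b],\qquad\big|\rho^2-|z|^2\big|=db.
\]
Hence $|P_l(\zeta_l)|\ge db/(2n)$ for some $l$. Fix $l$ and the other coordinates. Let $V$ be the set of values of $\zeta_l$ for which $\zeta$ is in the shell and this inequality holds. Since $|P_l(t)|\le2b|t|$ on $V$, we have $|t|\ge d/(4n)$ there.

Take $t_0\in V$ and put $P=P_l-P_l(t_0)$. Then $|P|\le3b$ on $V$ and $|P(0)|\ge db/(2n)$. If $V\cap[-r,r]$ has measure $\ell>0$, it contains three points at mutual distances at least $\ell/3$. Lagrange interpolation at these points gives $|P(0)|\le Cb(r/\ell)^2$, so $\ell\le Crd^{-1/2}$. Summing over dyadic $r\ge d/(4n)$, we get
\[
\int_V(1+|t|)^{-2}dt\le Cd^{-3/2}.
\]
Integration over the other coordinates completes the proof.
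\end{proof}

For $k\in\Z^n$ let $\Pi_k=h^{-1}(k+[-\frac12,\frac12)^n)$, and put
\[
\Theta_T(k,L)=\int_{\Pi_k}T^nw(T(y-k/h))\,\one\{T|y-k/h|\ge L\}\,\nu(dy).
\]
If $k\ne0$, then $|y|\ge1/(2h)$ and $c|k|\le|y|\le C|k|$ on $\Pi_k$. For $T\ge2h$, Lemma~\ref{l2} gives
\begin{equation}\label{theta}
\Theta_T(k,L)\le\frac{C|k|^{1-n}}{(1+L)^{1/6}}\int_{[c|k|,C|k|]}\frac{T\,\Phi_\nu(dv)}{\big(1+T\big|v-|k|/h\big|\big)^{5/4}}.
\end{equation}
The constants are uniform for $h$ in compact subsets of $(0,\infty)$. The bound holds for any rotation invariant finite measure in place of $\nu$. If $k/h$ is regular, then (\ref{lip}) and (\ref{theta}) give
\begin{equation}\label{Ltail}
\lim_{L\to\infty}\ \sup_{T\ge2h}\Theta_T(k,L)=0.
\end{equation}

\begin{definition}
A mesh $h$ is non-resonant if all frequencies $k/h$, $k\in\Z^n\setminus\{0\}$, are regular and
\begin{equation}\label{Rtail}
\lim_{R\to\infty}\limsup_{T\to\infty}\sum_{|k|>R}\Theta_T(k,0)=0.
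\end{equation}
\end{definition}

This property depends on $F$ and $G$, but not on $g$.

\begin{lemma}\label{l3}
Under Assumptions~{\rm\ref{a1}} and {\rm\ref{a2}}, almost every $h>0$ is non-resonant.
\end{lemma}
\begin{proof}
The regular frequencies form a rotation invariant set of full measure. So only (\ref{Rtail}) needs proof.

Choose $\delta>0$ with $F(\cB(0,\delta))\le1/4$. Let $F_-$ be the restriction of $F$ to $\cB(0,\delta)$ and $F_+=F-F_-$. Denote their Fourier transforms by $B_-$ and $B_+$. Expand each $(F_-+F_+)^{*m}$ and write $\nu=\nu'+\nu''$, where $\nu'$ collects the terms with at most four factors $F_+$. We prove (\ref{Rtail}) for $\nu''$ and $\nu'$ separately.

The Fourier transform $B''$ of $\nu''$ satisfies
\[
|B''|\le\sum_{m\ge5}\frac{C_m^2}{m!}\binom m5|B_+|^5(|B_-|+|B_+|)^{m-5}.
\]
By (\ref{bessel}), $|B_-|+|B_+|\le1/2$ for large $|x|$, and so $|B''(x)|\le C(1+|x|)^{-5(n-1)/2}$. Since $5(n-1)/2>n$, the measure $\nu''$ has a bounded continuous density $f''$. For fixed $y$, the function
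\[
x\mapsto h^n\sum_{z\in h\Z^n}B''(x+z)e(-\langle x+z,y\rangle)
\]
is continuous and periodic, with Fourier coefficients $f''(y+k/h)\ge0$. By Fej\'er's theorem, $\sum_kf''(y+k/h)$ equals its value at $x=0$, which is continuous in $y$. By Dini's theorem the series converges uniformly on $\Pi_0$. As $w$ is integrable, (\ref{Rtail}) holds for $\nu''$ and every $h$.

For $\nu'$ we use the continuity of paths. By (\ref{bessel}), $1-B(x)\ge\Phi((u,\infty))/2$ when $|x|\ge C/u$. A continuous Gaussian field has a finite expected maximum on the unit cube. So Sudakov's minoration~\cite[Theorem 3.18]{led} gives $\Phi((u,\infty))\le C/\log u$ for $u\ge2$. In a term of $\nu'$ of order $m$, the inequality $|s|>u$ requires that $m\delta>u/2$ or that one of the $F_+$-variables exceeds $u/8$ in norm. There are $O(m^4)$ such terms, each with at least $m-4$ factors $F_-$. Hence
\begin{equation}\label{logtail}
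\Phi_{\nu'}((u,\infty))\le C/\log u,\qquad u\ge2.
\end{equation}

Let $1/h$ range over a compact interval $J\subset(0,\infty)$. For $k\ne0$ restrict $|k|^{-n}\Phi_{\nu'}$ to $[c|k|,C|k|]$ and take its image under $v\mapsto v/|k|$. Let $\eta_j$ be the sum of these measures over $2^j\le|k|<2^{j+1}$. Its total mass $b_j$ is at most $C\Phi_{\nu'}([c2^j,C2^{j+1}])$. By (\ref{logtail}), $\sum_{l\ge j}b_l\le C/(j+1)$. Therefore $\sum_jb_j\log(j+2)<\infty$.

Let $\mathcal M$ be the Hardy--Littlewood maximal operator on the line. Applied to $\nu'$, the bound (\ref{theta}) gives
\[
\sup_{T\ge2h}\ \sum_{2^j\le|k|<2^{j+1}}\Theta_T(k,0)\le C\,\mathcal M\eta_j(1/h).
\]
We sum weak type estimates in the manner of Stein and Weiss~\cite{sw}. The set $\{\mathcal M\eta_j>z\}$ has measure at most $Cb_j/z$. Hence
\[
\int_J\min(1,\mathcal M\eta_j)\le Cb_j\log(2+1/b_j)\le Cb_j\log(j+2)+C(j+2)^{-2}.
\]
The right-hand side is summable, and each $\mathcal M\eta_j$ is finite almost everywhere. So $\sum_j\mathcal M\eta_j<\infty$ almost everywhere on $J$. This proves (\ref{Rtail}) for $\nu'$ and almost every $h$.
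\end{proof}

\begin{theorem}\label{th2}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold. For every non-resonant $h$, and so for almost every $h>0$,
\[
\sigma_h^2=\sum_{k\in\Z^n\setminus\{0\}}f(k/h)<\infty,\qquad\lim_{T\to\infty}\E\cE_T^2=\sigma_h^2\|g\|^2,
\]
and $\cE_T$ converges weakly to
\[
\cE=\sum_{k\in\Z^n\setminus\{0\}}Z(k/h,\hat g).
\]
The variable $\cE$ is not normal if $n=2$, $C_2\ne0$ and $\Phi$ has an atom in $(1/(2h),\infty)$. In all other cases it is normal.
\end{theorem}
\begin{proof}
By (\ref{leb}), $\liminf_T\Theta_T(k,0)\ge f(k/h)\int w$ for $k\neq0$. So (\ref{Rtail}) gives $\sigma_h^2<\infty$, and the orthogonal series for $\cE$ converges in mean square.

Take a continuous radial $\chi$ with $\one_{\cB(0,1)}\le\chi\le\one_{\cB(0,2)}$. Put $\varphi_L=\hat g\,\chi(\cdot/L)$ and
\[
\cE_T^{R,L}=\sum_{0<|k|\le R}e(\langle k,U\rangle)Z_T(k/h,\varphi_L).
\]
We claim that, with $C$ independent of $R$ and $L$,
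\begin{equation}\label{approx}
\E|\cE_T-\cE_T^{R,L}|^2\le C\sum_{|k|>R}\Theta_T(k,0)+C\sum_{0<|k|\le R}\Theta_T(k,L)+o(1),\quad T\to\infty.
\end{equation}
Given $U$, we have $K_T=X[T^n\hat g(T\,\cdot)]$ and $S_T=X[\Lambda_T]$, where
\[
\Lambda_T(y)=h^n\sum_{x\in h(\Z^n+U)}g(x/T)e(\langle x,y\rangle).
\]

\emph{Case} (c). We use Parseval's identity in $U$, as Kendall did for lattice points~\cite{ken}. The Fourier coefficients of $\Lambda_T(y)$ as a function of $U$ are $T^n\hat g(T(y-k/h))$. So the left side of (\ref{approx}) equals
\[
\sum_{k\ne0}\int T^n\big|(\hat g-\one_{\{|k|\le R\}}\varphi_L)(T(y-k/h))\big|^2\nu(dy).
\]
The pairs $(k,y)$ with $y\in\Pi_k$ are bounded by the two sums in (\ref{approx}). The other pairs contribute $O(1/T)$, because $\hat g\in\mathcal T$.

\emph{Cases} (a) \emph{and} (b). Let $J$ be an interval of length $O(T)$ and $|t|\le1/(2h)$. Summing a geometric series shows that
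\[
h\sum_{x\in h\Z\cap J}e(xt)\qquad\text{and}\qquad\int_Je(xt)\,dx
\]
are both $O(T/(1+T|t|))$ and differ by $O(1)$. The representation of $g$ by rectangles and the periodicity of $\Lambda_T$ now give
\begin{align}
|\Lambda_T(y)|^2&\le CT^{2n}w(T(y-k/h)),&&y\in\Pi_k,\label{lam}\\
|\Lambda_T(y)-T^n\hat g(Ty)|^2&\le CT^{2n-2}(1+T|y|)^2w(Ty),&&y\in\Pi_0.\label{edge}
\end{align}
The left side of (\ref{approx}) is an integral against $\nu$, which we split over the cells $\Pi_k$.

Outside $\Pi_0$ the term $T^{n/2}\hat g(Ty)$ contributes $O(1/T)$, by (\ref{mean}) and rotation invariance. Let $0<|k|\le R$. The Riemann sums $T^{-n}\Lambda_T(k/h+\zeta/T)$ converge to $\hat g(\zeta)$ uniformly in $|\zeta|\le L$, and $T^n\nu(\cB(k/h,L/T))$ is bounded. So the balls $\cB(k/h,L/T)$ contribute $o(1)$. By (\ref{lam}) and $|\varphi_L|^2\le Cw$, the rest of the cells with $k\ne0$ is bounded by the two sums in (\ref{approx}).

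It remains to treat $\Pi_0$. In case (a), the Poisson formula shows that $\Lambda_T(y)-T^n\hat g(Ty)\to0$ uniformly on $\Pi_0$. In case (b), by (\ref{edge}) and (\ref{mean}) the contribution is at most
\[
CT^{n-2}\int(1+T|y|)^{1-n}\nu(dy)\le C\sum_{l\ge0}2^{-l}\,\frac{\nu(\cB(0,2^l/T))}{(2^l/T)^{n-2}}.
\]
The fractions are uniformly bounded and each tends to zero. This proves (\ref{approx}).

By Theorem~\ref{th1}, $\cE_T^{R,L}$ converges weakly to
\[
\sum_{0<|k|\le R}e(\langle k,U\rangle)Z(k/h,\varphi_L),
\]
with $U$ independent of $Z$. Its second moment converges too, by (\ref{leb}). The factors $e(\langle k,U\rangle)$ do not affect the law of the limit. Indeed, they arise on multiplying each $\cN(\lambda,\cdot)$ by $e(h\langle\lambda,U\rangle)$ and each $W_\mu$ by $e(h\langle\mu,U\rangle)$, which preserves the joint law of the noises. Now let $L\to\infty$ and then $R\to\infty$, and use (\ref{Ltail}), (\ref{Rtail}) and (\ref{approx}). We obtain the convergence of $\cE_T$ and of $\E\cE_T^2$.

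The variable $\cE$ is the sum of a normal variable and an independent element of the second chaos with variance $\|g\|^2\sum_{k\ne0}f^\circ(k/h)$. As before, it is normal if and only if this variance is zero. By (\ref{fo}), the variance is positive if and only if $n=2$, $C_2\ne0$ and some $k/h\ne0$ equals $\mu+\mu'$ with $\mu,\mu'\in\cA$. Such $\mu,\mu'$ are not collinear, so one of them has norm greater than $1/(2h)$. Conversely, if $u>1/(2h)$ is an atom, then $(1/h,0)$ is a sum of two vectors of length $u$.
\end{proof}

\begin{remark}\label{r3}
Exceptional meshes do occur. Let $C_1\ne0$, $\int g\ne0$ and $\Phi(\{1/h\})>0$. For $|k|=1$ the ball $\cB(k/h,c/T)$ has $\nu$-mass at least $cT^{1-n}$, and it contributes at least $cT$ to $\E\cE_T^2$.

The condition on $\nu$ in {\rm(b)} cannot be dropped for $n\ge3$ either. Take $G=H_1$, $g=\one_{[0,1]^n}$ and $B(x)=(1+|x|^2)^{-\alpha/2}$ with $0<\alpha<n-2$. When $T$ passes a multiple of $h$, the sum $S_T$ makes a jump of variance at least $cT^{2n-2-\alpha}$, while $K_T$ is continuous. So $\E\cE_T^2$ is unbounded for every $h$.
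\end{remark}

\section{Joint behaviour of sums and integrals, and applications}
Put $v_T^2=\Var K_T+T^n$. We have $\Var K_T=\sum_mC_m^2V_m(T)/m!$, where
\[
V_m(T)=\iint g(x/T)g(x'/T)B^m(x-x')\,dx\,dx'=T^{2n}\int|\hat g(Ty)|^2F^{*m}(dy).
\]
Nothing is assumed about the growth of $\Var K_T$, and $K_T/v_T$ need not converge. The first lemma shows that its Hermite expansion can nevertheless be truncated uniformly in $T$.

\begin{lemma}\label{l4}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold and $\int g\ne0$. For each integer $N>2n$ there is $C$ such that $V_m(T)\le CV_N(T)$ for all $m\ge N$ and $T\ge1$.
\end{lemma}
\begin{proof}
Choose $c_0>0$ such that $|\hat g|\ge|\hat g(0)|/2$ on $\cB(0,Nc_0)$, and put $\varepsilon=c_0/T$. Let $a_0=\Phi([0,\varepsilon])$ and $a_j=\Phi((2^{j-1}\varepsilon,2^j\varepsilon])$ for $j\ge1$.

The sum of two independent isotropic vectors with lengths in $[1,2]$ has density at least $c$ on $\{1.2\le|y|\le1.8\}$. By induction the same holds for any fixed number of such vectors greater than one. Splitting $N$ vectors into two groups of at least two, we see that their sum has density at least $c$ on $\cB(0,0.1)$. After scaling, the event that $y_1,\dots,y_N$ all lie in the $j$-th shell contributes at least $ca_j^N2^{-jn}$ to $F^{*N}(\cB(0,N\varepsilon))$. This is also true for $j=0$. Hence
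\[
V_N(T)\ge cT^{2n}\sum_{j\ge0}a_j^N2^{-jn}.
\]

Let $r_0$ be the diameter of the support of $g$. For $2^{-l-1}<|x|/(r_0T)\le2^{-l}$, $l\ge0$, the bound (\ref{bessel}) gives $|B(x)|\le C\sum_ja_j2^{-(j-l)_+/2}$. So for $m\ge N$,
\[
V_m(T)\le CT^n\int_{|x|\le r_0T}|B(x)|^Ndx\le CT^{2n}\sum_{l\ge0}\Big(\sum_{j\ge0}a_j2^{-jn/N}\kappa_{j-l}\Big)^N,
\]
where $\kappa_j=2^{jn/N-j_+/2}$. Since $0<n/N<1/2$, the sequence $\kappa$ is summable over $\Z$. Young's inequality completes the proof.
\end{proof}

The kernel of order $q$ of $K_T/v_T$ is $\beta_{q,T}=C_qT^n\hat g(Ts)/(q!\,v_T)$. Clearly $\|\beta_{q,T}\|\le1$.

\begin{lemma}\label{l5}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold, and fix $\lambda\ne0$ and $L>0$. Let $\alpha_T$ be symmetric kernels of order $p\le q$, bounded in norm, that vanish unless $s\in\cB(\lambda,L/T)$. Then $\|\alpha_T\otimes_p\beta_{q,T}\|\to0$.
\end{lemma}
\begin{proof}
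By the Cauchy--Schwarz inequality it suffices to show that
\[
\Xi_T=\int\one\{y_1+\dots+y_p\in\cB(-\lambda,L/T)\}\,|\beta_{q,T}|^2dF^q\to0.
\]
Let $A(\rho)$ be the mean and $A^*(\rho)$ the maximum of $|\hat g|^2$ on the sphere $|\zeta|=\rho$. The measure $F^q$ is invariant under a simultaneous rotation of all variables. By (\ref{cap}), a random rotation takes a given vector into $\cB(-\lambda,L/T)$ with probability at most $CT^{1-n}$. Averaging over rotations, we get
\[
\Xi_T\le\frac{C_q^2T^{2n}}{(q!)^2v_T^2}\int\min\big(A(T|s|),\,CT^{1-n}A^*(T|s|)\big)\,dF^q.
\]
If the minimum is replaced by $A(T|s|)$, the right side becomes $\|\beta_{q,T}\|^2$.

Fix $\delta>0$. By (\ref{mean}), the region $|s|>\delta$ contributes $O(1/T)$. Let $\rho\le\delta T$ and $N=\lceil c_1\delta T\rceil$, where $c_1$ is large and depends only on $g$. The Taylor expansion of the exponential approximates $\theta\mapsto\hat g(\rho\theta)$ on the unit sphere, with error at most $C2^{-N}$, by a polynomial $P$ of degree at most $N$. On the sphere these polynomials form a rotation invariant space of dimension at most $CN^{n-1}$. So the maximum of $|P|^2$ is at most $CN^{n-1}$ times its mean. Hence
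\[
A^*(\rho)\le CN^{n-1}\big(A(\rho)+4^{-N}\big).
\]
It follows that $\limsup_T\Xi_T\le C\delta^{n-1}$, and $\delta$ is arbitrary.
\end{proof}

\begin{theorem}\label{th3}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold, let $\int g\ne0$, and let $h$ be non-resonant. Then for all real $t,t'$, as $T\to\infty$,
\[
\E\exp(itK_T/v_T+it'\cE_T)-\E\exp(itK_T/v_T)\,\E\exp(it'\cE)\to0.
\]
Moreover,
\[
\Var S_T=\Var K_T+\sigma_h^2\|g\|^2T^n+o(v_T^2).
\]
\end{theorem}
\begin{proof}
Let $J_T^M=\sum_{q\le M}I_q(\beta_{q,T})$. Then $\sup_{T\ge1}\E(K_T/v_T-J_T^M)^2\to0$ as $M\to\infty$. This is trivial if only finitely many $C_m$ are non-zero. Otherwise choose $N>2n$ with $C_N\ne0$ and apply Lemma~\ref{l4}.

By (\ref{approx}) and Steps 2 and 4 of the proof of Theorem~\ref{th1}, for large $T$ the variable $\cE_T$ is as close as we wish in mean square to a variable $P(U,\mathbf Y_T)$. Here $P$ is a fixed continuous function. The vector $\mathbf Y_T$ consists of the real and imaginary parts of finitely many integrals with kernels (\ref{alpha}) or (\ref{arc}). These kernels are diffuse, and each is supported where $s$ is within $O(1/T)$ of a non-zero point.

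Lemmas~\ref{l5} and~\ref{l1} show that the two components of $(\mathbf Y_T,J_T^M)$ are independent in every subsequential weak limit. As $U$ is independent of $\xi$, the same is true for $(P(U,\mathbf Y_T),J_T^M)$. The two approximations and Theorem~\ref{th2} give the first statement.

By Theorem~\ref{th2}, the variables $\cE_T^2$ are uniformly integrable along any sequence $T\to\infty$. Hence so are the products $\cE_TK_T/v_T$. Every subsequential limit of these is the product of the centred variable $\cE$ and an independent square integrable variable. So $\E(\cE_TK_T)=o(v_T)$, which gives the second statement.
\end{proof}

We can now translate limit theorems between the continuous and the discrete settings.

\begin{theorem}\label{th4}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold, let $\int g\ne0$, and let $h$ be non-resonant.
\begin{enumerate}
\item[(i)] If $T^{-n}\Var K_T\to\infty$, then $\E(S_T-K_T)^2=o(\Var K_T)$. If $\sigma_h>0$, the converse also holds.
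\item[(ii)] Suppose that $\liminf_{T\to\infty}T^{-n}\Var K_T>0$. Then $S_T/\sqrt{\Var S_T}$ converges weakly to the standard normal law if and only if $K_T/\sqrt{\Var K_T}$ does.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{th2}. For (ii), every sequence $T\to\infty$ has a subsequence along which $(T^n/\Var K_T)^{1/2}\to b\in[0,\infty)$ and $K_T/\sqrt{\Var K_T}$ converges weakly to some $J$. By Theorem~\ref{th3}, along this subsequence $S_T/\sqrt{\Var S_T}$ converges weakly to
\begin{equation}\label{conv}
\frac{J+b\,\cE}{(1+b^2\,\E\cE^2)^{1/2}},
\end{equation}
where $J$ and $\cE$ are independent.

If $\cE$ is not normal, then $n=2$, $C_2\ne0$ and $\Phi$ has an atom. In that case $F^{*2}(\cB(0,r))\ge cr$ for small $r$, so $\Var K_T\ge cT^3$ and $b=0$. Thus $b\,\cE$ is always centred normal. Dividing characteristic functions, we see that (\ref{conv}) is standard normal if and only if $J$ is.
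\end{proof}

Let us consider two examples. First take the covariance model of~\cite{ao1} in the plane: $G=H_m$ and $B(x)=|x|^{-\alpha}\ell(|x|)$, with $\ell$ slowly varying and $0<m\alpha<2$. Let $\xi$ have continuous paths and let $g$ be a smooth weight on a rectangle. For almost every mesh, Theorem~\ref{th2} gives
\[
\frac{\E(S_T-K_T)^2}{T^{4-m\alpha}\ell^m(T)}=\big(\sigma_h^2\|g\|^2+o(1)\big)\,T^{m\alpha-2}\ell^{-m}(T).
\]
No spectral density is needed for this.

Next take Berry's random wave, for which $\Phi$ is the point mass at $u>0$. Here the exceptional set is explicit: $h$ is non-resonant whenever
\[
|k|/h\notin\{u,2u,3u,4u\}\quad\text{for all }k\in\Z^n.
\]
Indeed, on a product of $m\ge2$ spheres the map $s$ is a submersion at every non-collinear tuple. So for $m\le4$ the measure $F^{*m}$ has a continuous density away from the radii $0,u,\dots,4u$. For $m\ge5$ the densities are continuous and bounded by $\int|B|^5<\infty$. This gives the conditions of Definition~\ref{reg}. If we choose $\delta<u$ in the proof of Lemma~\ref{l3}, then $\nu'$ has compact support, which gives (\ref{Rtail}).

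For the sojourn measure above a level $z$, the function $G$ is the centred indicator of $(z,\infty)$, and $C_2=z\exp(-z^2/2)/\sqrt{2\pi}$. Take a rectangle in the plane and a mesh $h>1/(2u)$ as above. The centred error of counting grid points in the excursion set is then asymptotically normal if and only if $z=0$. For a ball in $\R^n$, $n\ge3$, with a randomly shifted grid, it is asymptotically normal at every level.

\section{Conclusion}
For continuous isotropic Gaussian fields with covariance tending to zero, the weights of Assumption~\ref{a3} with non-zero integral, and almost every mesh, the centred additive functional behaves as the integral functional plus an independent error of order at most $T^{n/2}$. The error is normal apart from one explicitly described planar case. The proofs use rotation invariance in place of conditions on the decay or the regular variation of the covariance.

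The following problems are not settled here:
\begin{itemize}
\item to describe the limit laws at resonant meshes;
\item to treat curved windows with a fixed grid, where the number of lattice points near the boundary matters;
\item to characterise the non-isotropic spectral measures for which all subordinated fields satisfy the central limit theorem at almost every frequency.
\end{itemize}

\end{document}
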